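\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\CP}{C_{\mathrm P}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ham}{\operatorname{Ham}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\fin}{\hfill$\blacklozenge$}

\title{The Best Auxiliary Density for Nonlinear MCMC:\\
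A Sharp Converse to the Gromov--Milman Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear MCMC draws its jumps from chains that target an auxiliary density. We determine, up to universal constants and for every target, how good this density can be. If the target has concentration radius $r$ and curvature at least $-\kappa$, then some auxiliary density has importance weights at most $2$ and Poincar\'e constant $O(r^2(1+\kappa r^2))$, whatever the dimension and the number of modes. This bound is sharp over Riemannian state spaces. On $\R^d$ the factor $1+\kappa r^2$ can also be replaced by $\sqrt d$, but not by a constant.
\end{abstract}

\section{Introduction}\label{sec:intro}

A Bayesian prediction is an average over a posterior $\pi$. In machine learning this posterior usually has a large dimension and many modes, and a Langevin or Metropolis chain aimed at it can need a time exponential in the height of the barriers between them. The nonlinear MCMC method of \cite{ajdd}, in the fixed-size form studied by Vuckovic \cite{vuckovic}, offers a way around the barriers. One runs a population of chains on an easier \emph{auxiliary density} $\eta^\star$, and the primary chain occasionally jumps to a member of that population, selected with the weights $G=\pi/\eta^\star$.

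Everything depends on $\eta^\star$. In \cite{vuckovic}, a hand-made auxiliary density gave large gains in two dimensions, a tempered one did not improve the accuracy of a neural network, and the choice of $\eta^\star$ in high dimensions was left open. Two requirements conflict. For the weights to be bounded, $\eta^\star$ must contain $\pi$ as a fixed fraction of its mass. For the auxiliary chain to be fast, the remaining mass must repair \emph{all} the bottlenecks of $\pi$ at once, and there may be exponentially many. This paper determines how well both requirements can be met.

\subsection{Contributions}
\begin{itemize}
\item We give a formula, valid up to universal constants for every target, for the cost of the best auxiliary density (Theorem~\ref{thm:formula}).
\item Our main result (Theorem~\ref{thm:main}) shows that, under a lower curvature bound, concentration of Lipschitz functions is enough to guarantee a good auxiliary density. The bound is dimension-free and polynomial in the curvature, and we prove that it is sharp.
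\item On $\R^d$ we remove the curvature assumption at the price of a factor $\sqrt d$, and we show that some unbounded price must be paid (Theorem~\ref{thm:euclid}).
\item We transfer these results to the discrete-time sampler with finitely many particles (Theorem~\ref{thm:alg}) and work out examples in Section~\ref{sec:ex}.
\end{itemize}

\subsection{Background}
\paragraph{Optimal Importance Sampling.} Chak, Leli\`evre, Stoltz and Vaes \cite{clsv} optimize the auxiliary density of a Langevin diffusion for asymptotic variance. They find it explicitly in dimension one and numerically beyond. The related problem of optimizing a diffusion coefficient is studied in \cite{lprss,ctz}. We know of no earlier dimension-free determination of the optimum for general targets.

\paragraph{Concentration and Poincar\'e Inequalities.} Gromov and Milman \cite{gm} proved that a Poincar\'e inequality implies exponential concentration. E.~Milman proved the converse under nonnegative curvature \cite{milman09}, and under curvature $-\kappa$ when the concentration is Gaussian at a rate that beats $\kappa$ \cite{milman10}. The converse also holds if all product powers of the measure concentrate uniformly \cite{grs}. It fails badly for multimodal measures: a double well of width $r$ and curvature $-\kappa$ can have a Poincar\'e constant exponential in $\kappa r^2$. We show that a polynomial converse holds once one may double the total mass.

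\paragraph{Fastest Mixing Chains.} The closest relatives of our arguments concern graphs. The fastest mixing process on a graph is dual to a maximum-variance embedding \cite{sbxd}; see \cite{bb} for a continuous duality of the same kind. Allowing a small change of the stationary law gives a relaxation time of order the squared diameter \cite{otz}. Vertex expansion controls the best reweighted spectral gap up to the logarithm of the degree \cite{lrv,klt,jpv}. We borrow from these works the passage to vector-valued test functions, their rounding by Gaussian projection, and the use of a graph on the sphere as an extremal example. A continuous space has no degree, and we use the log-Harnack inequality in its place.

\subsection{Common Notation}
The state space $\calM$ is a complete connected Riemannian manifold without boundary; the reader may keep $\calM=\R^d$ in mind. We write $\calP(\calM)$ for its probability measures, $\mu f=\mu(f):=\int f\dd\mu$, and $\|\mu-\nu\|_{tv}:=\sup_{|f|\le1}|\mu f-\nu f|$. The class $\calS$ consists of the bounded smooth functions with bounded gradient. For $F=(f_1,\dots,f_m)$ we set $\Var_\mu F:=\sum_i\Var_\mu f_i$ and $\|\nabla F\|_{\HS}^2:=\sum_i|\nabla f_i|^2$. For a random variable $Z$,
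\[
\|Z\|_\psi:=\inf\{s>0:\E e^{|Z|/s}\le2\},
\]
and we write $\|f\|_{\psi,\mu}$ to specify the measure. The letters $c,C$ denote positive universal constants, which may change from line to line.

\section{Nonlinear MCMC and Its Auxiliary Density}\label{sec:setup}

\subsection{The Interacting Particle System}
Let $K$ be a $\pi$-invariant kernel, let $Q$ be an $\eta^\star$-invariant kernel, and put $G:=\pi/\eta^\star$ and $\Psi_G(\eta):=G\eta/\eta(G)$. For a jump probability $\varepsilon\in\,]0,1[$, the Boltzmann--Gibbs system of \cite{vuckovic} is
\begin{equation}\label{eq:ips}
Y^i_{n+1}\sim Q(Y^i_n,\cdot),\qquad
X^i_{n+1}\sim(1-\varepsilon)K(X^i_n,\cdot)+\varepsilon\,\Psi_G\Big(\frac1N\sum_{j=1}^N\delta_{Y^j_{n+1}}\Big),
\end{equation}
where $i=1,\dots,N$ and the $Y^i_0$ are independent with law $\eta_0$. We denote the law of $X^1_n$ by $\mu^N_n$.

\subsection{The Design Problem}
The Poincar\'e constant $\CP(\eta)$ is the least $\Lambda$ such that $\Var_\eta f\le\Lambda\,\eta(|\nabla f|^2)$ for all $f\in\calS$. For a smooth positive density it is the relaxation time of the Langevin diffusion. The number of particles needed in \eqref{eq:ips} is governed by $\|G\|_\infty$, and the length of the run by $\CP(\eta^\star)$. We therefore define the \emph{optimal cost} of a target as
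\[
T(\pi):=\inf\big\{B\cdot\CP(\eta):\ \eta\in\calP(\calM),\ 1\le B<\infty,\ \pi\le B\eta\big\}.
\]
The choice $\eta=\pi$ shows that $T(\pi)\le\CP(\pi)$. We will compare $T(\pi)$ with two quantities that involve no dynamics:
\begin{align*}
r(\pi)&:=\sup\{\|f-\pi f\|_{\psi,\pi}:\ f\text{ is $1$-Lipschitz}\},\\
H(\pi)&:=\sup\{\Var_\pi F:\ m\ge1,\ F\in\calS^m,\ \|\nabla F\|_{\HS}\le1\text{ everywhere}\}.
\end{align*}
We call $r$ the \emph{concentration radius} (it is infinite if some such $f$ is not integrable) and $H$ the \emph{vector spread}. Both depend on how far apart the modes are, and both stay bounded when the barriers between fixed modes grow to infinity.

\section{Analysis of the Optimal Cost}\label{sec:results}
We state the results here and describe the arguments briefly. The proofs are in the appendices. The first result needs no assumption on the target.

\begin{theorem}[Formula for the Optimal Cost]\label{thm:formula}
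For every $\pi\in\calP(\calM)$,
\[
c\,\big(r(\pi)^2+H(\pi)\big)\le T(\pi)\le22\,\big(r(\pi)^2+H(\pi)\big).
\]
If these quantities are finite, there is $\eta\in\calP(\calM)$ with $\pi\le2\eta$ and $\CP(\eta)\le11(r(\pi)^2+H(\pi))$.\fin
\end{theorem}

The main result removes $H$ from this formula under the following condition. On $\R^d$ it reads $\nabla^2V\succeq-\kappa I$, so it holds for every smooth potential with $\kappa$-Lipschitz gradient.

\begin{assumption}[Curvature]\label{ass:curv}
The target has density $e^{-V}$ with $V$ smooth, and $\mathrm{Ric}+\nabla^2V\ge-\kappa$ for some $\kappa\ge0$.
\end{assumption}

\begin{theorem}[Concentration Gives a Fast Auxiliary Density]\label{thm:main}\hfill
\begin{enumerate}
\item[(a)] Suppose that Assumption~\ref{ass:curv} holds and $r:=r(\pi)<\infty$. Then there is a probability density $\eta^\star$ with
\[
\pi/\eta^\star\le2\qquad\text{and}\qquad\CP(\eta^\star)\le C\,r^2(1+\kappa r^2).
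\]
\item[(b)] For every $\kappa\ge0$ and $r_0>0$, there is a target on a compact manifold that satisfies Assumption~\ref{ass:curv}, has $r(\pi)\le r_0$, and has $T(\pi)\ge c\,r_0^2(1+\kappa r_0^2)$.\fin
\end{enumerate}
\end{theorem}

\begin{theorem}[Euclidean Targets]\label{thm:euclid}\hfill
\begin{enumerate}
\item[(a)] Every $\pi\in\calP(\R^d)$ satisfies $T(\pi)\le C\sqrt d\;r(\pi)^2$.
\item[(b)] For all large $d$, there is a smooth positive density $\pi$ on $\R^d$ with $r(\pi)<\infty$ and
$T(\pi)\ge c\,\frac{\sqrt{\log d}}{\log\log d}\,r(\pi)^2$.\fin
\end{enumerate}
\end{theorem}

Some remarks are in order.
\begin{itemize}
\item Theorem~\ref{thm:main}(a) says that a concentrated measure is half of a measure with a spectral gap. The loss $1+\kappa r^2$ replaces the exponential loss suffered by $\pi$ itself.
\item In Theorem~\ref{thm:formula} the lower bound allows any $B$, while the upper bound uses $B=2$. Large weights therefore never lower the cost by more than a constant factor.
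\item The theorems establish that $\eta^\star$ exists. They do not say that it can be evaluated efficiently from queries to $\pi$. No such guarantee is possible in this generality, since sampling smooth multimodal targets can require exponentially many queries \cite{glr,hz}.
\end{itemize}

\subsection{Upper Bounds}
\paragraph{From Spread to a Spectral Gap.} The Poincar\'e inequality is not linear in $\eta$. It becomes linear, and stronger, if test functions are centred at $\pi f$ instead of $\eta f$. By convex duality, a suitable $\eta$ then exists unless some centred map $F$ of variance $1$ satisfies $\Lambda\|\nabla F\|^2_{\HS}<1+|F|^2$ everywhere. We rule this out by splitting $(F,1)$ into its length, which is controlled by $r$, and its direction, which is controlled by $H$. See Appendix~\ref{app:formula}.

\paragraph{From Scalar to Vector Concentration.} If $\|\nabla F\|_{\HS}\le1$, a Gaussian projection $\langle g,F\rangle$ has a gradient of order one at each fixed point. It may still be very steep somewhere near every point. After a short run of the Langevin semigroup, the log-Harnack inequality bounds the gradient on a whole ball of radius $r$ by about $\sqrt{1+\kappa r^2}$. Scalar concentration then applies. See Appendix~\ref{app:upper}.

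\subsection{Lower Bounds}
For Theorem~\ref{thm:main}(b) we join the points of a net on a high-dimensional sphere by thin tubes. Scalar functions concentrate as they do on the sphere. The position map, however, has a gradient of rank one, and so the vector spread is large.

This example does not work in $\R^d$, where the auxiliary density can use the space between the tubes. For Theorem~\ref{thm:euclid}(b) we start from the quotient of a hypercube by a random code, in the spirit of \cite{kn}, and plant a family of slowly changing parities in it. We embed the quotient so that these parities can be decoded stably on a large neighbourhood. See Appendices~\ref{app:sharp} and~\ref{app:euclid}.

\subsection{Convergence of the Particle System}
A Poincar\'e constant describes a diffusion. If the Hessian of $V$ is bounded above, the same guarantee holds for an ordinary Metropolis chain.

\begin{theorem}[Convergence of Nonlinear MCMC]\label{thm:alg}
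Let $\pi=e^{-V}$ on $\R^d$, with $V\in C^2$, $\nabla^2V\preceq LI$ and $T(\pi)<\infty$. There is a smooth positive density $\eta^\star$ with $G\le4$ and the following property. Let $Q$ be the random walk Metropolis kernel for $\eta^\star$ with increments $\calN(0,(Ld^2)^{-1}I)$. For every $\pi$-invariant $K$ and all $N,n\ge1$, the system \eqref{eq:ips} satisfies
\[
\|\mu^N_n-\pi\|_{tv}\le\frac{96}N+2(1-\varepsilon)^{n/2}+8\chi_0\exp\Big(-\frac{c\,n}{d+Ld^2\,T(\pi)}\Big),
\]
where $\chi_0^2:=\chi^2(\eta_0\,|\,\eta^\star)\le4\int\eta_0^2/\pi$.\fin
\end{theorem}

The number of particles needed for a given accuracy does not depend on the target or the dimension, and the primary kernel $K$ need not mix at all.

\section{Examples}\label{sec:ex}
Theorem~\ref{thm:formula} reduces the design problem to estimating $r$ and $H$, which is often easy.

\begin{corollary}\label{cor:ex}\hfill
\begin{enumerate}
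\item[(a)] \emph{Biased approximations.} If $X\sim\pi$ and $Y\sim\nu$ can be coupled with $\|\dist(X,Y)\|_\psi\le w$, then $T(\pi)\le C(\CP(\nu)+w^2)$.
\item[(b)] \emph{Gaussian priors.} Let $\pi$ be the posterior for the prior $\nu=\calN(0,\sigma^2I_d)$ and any bounded likelihood $\mathcal L$. Then
$T(\pi)\le C\sigma^2\big(1+\log\frac{\sup\mathcal L}{\nu(\mathcal L)}\big)$.
\item[(c)] \emph{Products.} Every product measure on $[-1,1]^d$ has $T(\pi)\le C\sqrt d$. The uniform measure on $\{-1,1\}^d$ has $T(\pi)\ge c\sqrt d$.\fin
\end{enumerate}
\end{corollary}

Part (a) bears on the proposal in \cite{vuckovic} to use jumps to correct a biased sampler: a bias of size $w$ in transport distance can be removed at an additive cost of order $w^2$. When $|X-Y|\le w$ almost surely on $\R^d$, one may take explicitly
\begin{equation}\label{eq:bridge}
\eta=\tfrac12\pi+\tfrac14\nu+\tfrac14\,\mathrm{Law}\big(Y+U(X-Y)\big),
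\end{equation}
with $U$ independent and uniform on $[0,1]$. Part (b) is linear in the log-likelihood, whereas perturbation bounds for $\pi$ itself are exponential in it. Part (c) says that $2^d$ modes separated by infinite barriers can be connected at a cost of exactly the order $\sqrt d$.

\section{Conclusion}
We have determined the cost of the best auxiliary density up to universal constants, and found its sharp worst-case relation to concentration and curvature. High dimension and high barriers do not prevent a good auxiliary density from existing. The difficulty lies in computing one.

Two questions remain. Our sharp example is not Euclidean, and on $\R^d$ we only place the worst value of $T/r^2$ between $c\sqrt{\log d}/\log\log d$ and $C\sqrt d$. We also do not know whether Gaussian concentration yields an auxiliary density with a comparable log-Sobolev constant.

\paragraph{Broader Impact.} This work is theoretical. It gives a benchmark for learned auxiliary densities, and it identifies the targets for which searching for one cannot repay the computation.

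\appendix

\section{Notation \& Known Results}\label{app:known}

\subsection{Concentration}
We use the following elementary facts without comment. First, $\|Z\|_{L^4}\le C\|Z\|_\psi$. Second, by Jensen's inequality, $\|Z-\E Z\|_\psi\le2\|Z\|_\psi$, and $\mu\le B\nu$ implies $\|f\|_{\psi,\mu}\le\log_2(2B)\|f\|_{\psi,\nu}$. Third,
\begin{equation}\label{eq:sets}
c\,r(\mu)\le\sup_{\mu(A)\ge1/2}\|\dist(\cdot,A)\|_{\psi,\mu}\le C\,r(\mu).
\end{equation}
For the right inequality, $\dist(\cdot,A)$ has median $0$, so its mean is at most its standard deviation. For the left one, a $1$-Lipschitz $f$ with median $t$ satisfies $|f-t|\le\dist(\cdot,\{f\le t\})+\dist(\cdot,\{f\ge t\})$.

\begin{proposition}[\cite{gm}; {\cite[Section 3.1]{ledoux}}]\label{prop:gm}
Every $\eta\in\calP(\calM)$ has $r(\eta)^2\le C\,\CP(\eta)$. If a reversible chain on a finite set has spectral gap $\gamma$, and $f$ changes by at most $1$ along each transition, then $\|f-\E f\|_\psi\le C\gamma^{-1/2}$ under the stationary law.
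\end{proposition}

\begin{lemma}\label{lem:stab}
For any coupling of $X\sim\mu$ and $Y\sim\nu$,
\[
r(\mu)\le r(\nu)+2\|\dist(X,Y)\|_\psi,\qquad\sqrt{H(\mu)}\le\sqrt{H(\nu)}+\|\dist(X,Y)\|_{L^2}.
\]
\end{lemma}
\begin{proof}
A map with $\|\nabla F\|_{\HS}\le1$ is $1$-Lipschitz. For either kind of test function, write $F(X)=F(Y)+(F(X)-F(Y))$, centre both terms, and use the triangle inequality.
\end{proof}

\subsection{Regular Kernels}
Call a Markov kernel $P$ \emph{$(a,b,\lambda)$-regular} if it maps $\calS$ to $\calS$ and, for all $f\in\calS$, all bounded continuous $q$ and all $y,y'\in\calM$,
\begin{description}
\item[R1] $P(f^2)-(Pf)^2\le a\,P(|\nabla f|^2)$;
\item[R2] $|\nabla Pf|^2\le b\,P(|\nabla f|^2)$;
\item[R3] $Pq(y')\le\log P(e^q)(y)+\lambda\dist(y,y')^2$.
\end{description}

\begin{proposition}[{\cite[Sections 3.2, 4.7, 5.6]{bgl}}; \cite{wang}]\label{prop:reg}
Under Assumption~\ref{ass:curv} with $\kappa>0$, the semigroup $P_t$ generated by $\Delta-\nabla V\cdot\nabla$ preserves $\pi$ and is regular with
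\[
a=\frac{e^{2\kappa t}-1}\kappa,\qquad b=e^{2\kappa t},\qquad\lambda=\frac\kappa{2(1-e^{-2\kappa t})}.
\]
In particular, $P_{1/(2\kappa)}$ is $(2/\kappa,3,\kappa)$-regular. On $\R^d$, the kernel $y\mapsto\calN(y,\sigma^2I)$ is $(\sigma^2,1,1/(2\sigma^2))$-regular.
\end{proposition}

\section{Proof of Theorem~\ref{thm:formula}}\label{app:formula}
Write $r=r(\pi)$ and $H=H(\pi)$.

\paragraph{Lower Bound.} Let $\pi\le B\eta$. If $\|\nabla F\|_{\HS}\le1$, summing the Poincar\'e inequality over the coordinates of $F$ gives $\Var_\pi F\le B\Var_\eta F\le B\,\CP(\eta)$. Also $r\le2\log_2(2B)\,r(\eta)$, so $r^2\le CB\,\CP(\eta)$ by Proposition~\ref{prop:gm}.

\paragraph{Upper Bound.} We may assume $r^2+H<\infty$. If $r=0$, then $\pi$ is a point mass and $\eta=\pi$ works. Otherwise put $\Lambda:=11(r^2+H)>0$.

\begin{lemma}\label{lem:dual}
No $F\in\calS^m$ satisfies $\Lambda\|\nabla F\|_{\HS}^2<|F-\pi F|^2+\Var_\pi F$ at every point.
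\end{lemma}
\begin{proof}
Suppose that $F$ does. If $\Var_\pi F=0$, the right side vanishes on the support of $\pi$, which is impossible. So we may translate and scale to get $\pi F=0$ and $\Var_\pi F=1$.

Write $(F,1)=\rho U$, where $\rho:=(1+|F|^2)^{1/2}$ and $U$ is a unit vector in $\R^{m+1}$. Since $\nabla U=\rho^{-1}(I-UU^{\top})\nabla(F,1)$ and $\nabla\log\rho=\rho^{-1}U^\top\nabla(F,1)$, the hypothesis gives
\[
\|\nabla U\|_{\HS}\le\Lambda^{-1/2},\qquad|\nabla\log\rho|\le\Lambda^{-1/2}.
\]
The first bound gives $\Var_\pi U\le H/\Lambda$. For the second, let $\bar\rho:=\exp\pi(\log\rho)$, so that $\bar\rho\le\pi(\rho^2)^{1/2}=\sqrt2$, and let $\delta:=r/\sqrt\Lambda<1/2$. By the definition of $r$, we have $|\log(\rho/\bar\rho)|=\delta Z$ with $Z\ge0$ and $\pi(e^Z)\le2$. By convexity,
\[
|\rho/\bar\rho-1|\le e^{\delta Z}-1\le2\delta(e^{Z/2}-1)\le2\delta(e^Z-1)^{1/2},
\]
so $\|\rho-\bar\rho\|_{L^2(\pi)}\le2\delta\bar\rho$. As $\rho U$ has variance $1$,
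\[
1\le\|\rho U-\bar\rho\,\pi U\|_{L^2(\pi)}\le\|\rho-\bar\rho\|_{L^2(\pi)}+\bar\rho\sqrt{\Var_\pi U}
\le\frac{\sqrt2\,(2r+\sqrt H)}{\sqrt\Lambda}\le\sqrt{\frac{10}{11}}.
\]
This is a contradiction.
\end{proof}

Let $\calS_0$ be the smooth functions that are constant outside a compact set. Let $\overline\calM$ be the one-point compactification of $\calM$, or $\calM$ itself if it is compact. For $f\in\calS_0$, the function
\[
g_f:=\Lambda|\nabla f|^2-(f-\pi f)^2-\Var_\pi f
\]
is continuous on $\overline\calM$. The finite sums of such functions form a convex cone, because $t\,g_f=g_{\sqrt tf}$. By Lemma~\ref{lem:dual}, this cone is disjoint from the open convex cone of strictly negative functions. The Hahn--Banach and Riesz theorems therefore give a probability measure $\bar\omega$ on $\overline\calM$ with $\bar\omega(g_f)\ge0$ for all $f\in\calS_0$.

Let $\omega$ be the restriction of $\bar\omega$ to $\calM$. Since $\nabla f$ vanishes near infinity,
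\[
(\pi+\omega)\big((f-\pi f)^2\big)\le\Lambda\,\omega(|\nabla f|^2)\qquad\text{for all }f\in\calS_0.
\]
Hence $\eta:=(\pi+\omega)/(1+\omega(\calM))$ satisfies $\pi\le2\eta$ and $\Var_\eta f\le\Lambda\,\eta(|\nabla f|^2)$ on $\calS_0$. By completeness there are compactly supported smooth cutoffs $\zeta_j\uparrow1$ with $\sup|\nabla\zeta_j|\to0$. Applying the inequality to $\zeta_jf$ and using dominated convergence extends it to $f\in\calS$.\qed

\section{From Scalar to Vector Concentration}\label{app:upper}

\subsection{Result}
\begin{lemma}\label{lem:key}
If $P$ is $(a,b,\lambda)$-regular, then every $\mu\in\calP(\calM)$ satisfies
\[
H(\mu P)\le a+Cb\,r(\mu)^2\big(1+\lambda\,r(\mu)^2\big).
\]
\end{lemma}
\begin{proof}
Let $F\in\calS^m$ with $\|\nabla F\|_{\HS}\le1$. Let $g\sim\calN(0,I_m)$ and $\varphi_g:=P\langle g,F\rangle$. By the law of total variance and R1,
\begin{equation}\label{eq:total}
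\Var_{\mu P}F\le a+\Var_\mu(PF)=a+\E_g\Var_\mu\varphi_g.
\end{equation}
Put $q_g:=\frac14|\nabla\langle g,F\rangle|^2$ and $S_g:=\log P(e^{q_g})\ge0$. At each point, $4q_g$ is a nonnegative quadratic form in $g$ with trace at most $1$. Jensen's inequality gives $\E_ge^{q_g}\le\E e^{g_1^2/4}=\sqrt2$. Thus $\E_ge^{S_g(y)}\le\sqrt2$ for every $y$, and since $s^2\le2(e^s-1)$ for $s\ge0$,
\begin{equation}\label{eq:S}
\E_g\,\mu(S_g^2)\le1.
\end{equation}
By R2 and R3, for all $g$ and all pairs of points $y,z$,
\[
|\nabla\varphi_g(z)|^2\le4b\,Pq_g(z)\le4b\big(S_g(y)+\lambda\dist(y,z)^2\big).
\]
Integrating along a shortest geodesic from $y$ to $y'$ gives
\begin{equation}\label{eq:lip}
|\varphi_g(y')-\varphi_g(y)|^2\le4b\dist(y,y')^2\big(S_g(y)+\lambda\dist(y,y')^2\big).
\end{equation}
This holds for every $y'$, so $y'$ may be chosen depending on $g$.

Fix $g$, let $t_g$ be a median of $\varphi_g$ under $\mu$, and let
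\[
\ell_g(y):=\dist(y,\{\varphi_g\le t_g\})+\dist(y,\{\varphi_g\ge t_g\}).
\]
By \eqref{eq:sets}, $\|\ell_g\|_{L^4(\mu)}\le Cr(\mu)$. Take $y'$ in \eqref{eq:lip} to be a nearest point to $y$ on the other side of the median. Then $(\varphi_g-t_g)^2\le4b(\ell_g^2S_g+\lambda\ell_g^4)$, and by Cauchy--Schwarz,
\[
\Var_\mu\varphi_g\le Cb\big(r(\mu)^2\mu(S_g^2)^{1/2}+\lambda\,r(\mu)^4\big).
\]
Average over $g$ and use \eqref{eq:S} and \eqref{eq:total}.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main}(a) and~\ref{thm:euclid}(a)}
\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Assumption~\ref{ass:curv} also holds with $\kappa':=\kappa+r^{-2}$. Let $P:=P_{1/(2\kappa')}$, which is $(2r^2,3,\kappa')$-regular. Since $\pi P=\pi$, Lemma~\ref{lem:key} gives $H(\pi)\le Cr^2(1+\kappa r^2)$. Theorem~\ref{thm:formula} then gives $\eta$ with $\pi\le2\eta$ and $\CP(\eta)\le Cr^2(1+\kappa r^2)$.

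To obtain a density, take $\eta^\star:=\eta P$. It is absolutely continuous, and $\pi=\pi P\le2\eta^\star$. By R1 and R2,
\[
\Var_{\eta^\star}f=\eta\big(P(f^2)-(Pf)^2\big)+\Var_\eta(Pf)\le\big(2r^2+3\CP(\eta)\big)\,\eta^\star(|\nabla f|^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:euclid}(a)]
We may assume $0<r:=r(\pi)<\infty$. Let $P$ be the Gaussian kernel with $\sigma^2=r^2/\sqrt d$. By Lemmas~\ref{lem:stab} and~\ref{lem:key},
\[
H(\pi)\le2H(\pi P)+2\sigma^2d\le2\sigma^2+Cr^2(1+r^2/\sigma^2)+2\sigma^2d\le C\sqrt d\,r^2.
\]
Now apply Theorem~\ref{thm:formula}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(b)}\label{app:sharp}
For every large integer $m$, we construct a target with curvature at least $-Cm$, with $r\le C$, and with $H\ge cm$. This suffices. Scaling distances by $s$ multiplies $r$, $\kappa$ and $T$ by $s$, $s^{-2}$ and $s^2$ respectively. When $\kappa r_0^2$ is large, we take $s=r_0/C$ and $m=\lfloor c\kappa r_0^2\rfloor$ and apply Theorem~\ref{thm:formula}. When $\kappa r_0^2$ is bounded, the uniform measure on a circle with $r=r_0$ works.

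\paragraph{The Graph.} Let $\Sigma\subset\R^m$ be the sphere of radius $\sqrt m$, with its geodesic distance and uniform probability measure. By L\'evy's inequality \cite{ledoux}, its concentration radius is at most $C$. Take a maximal $1$-separated subset of $\Sigma$ as the vertex set, and join two vertices when their distance is at most $3$. Let $w_v$ be the measure of the Voronoi cell of $v$.

Each cell contains a ball of radius $1/2$ and lies in a ball of radius $1$. By volume comparison, degrees are at most $7^m$ and $w_v/w_{v'}\le2^m$. Cutting a geodesic into pieces of length at most $1$ shows that the graph distance is at most $2\dist_\Sigma$.

\paragraph{The Manifold.} Let $n=C_0m$, with $C_0$ a large universal integer. A ball of radius $1$ in the unit sphere $S^n$ has relative volume at most $e^{-cn}$, so $S^n$ contains $7^m$ points at mutual distances at least $1$. Fix a smooth function $\vartheta:[-1,\frac14]\to[\frac1{10},\frac14]$ that equals $\frac1{10}$ on $[-1,0]$ and $\sin t$ on $[\frac15,\frac14]$.

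For each vertex $v$, take a copy of $S^n$ and assign one of these points to each edge at $v$. Replace the ball of radius $\frac14$ about each assigned point by the neck $[-1,\frac14]\times S^{n-1}$ with metric $\dd t^2+\vartheta(t)^2g_{S^{n-1}}$. Call the resulting piece $\calM_v$. Gluing the two necks of each edge at $t=-1$ gives a compact connected manifold $\calM$, in which each edge contains a product cylinder of length $2$.

The sectional curvatures on a neck lie between $-\vartheta''/\vartheta$ and $(1-\vartheta'^2)/\vartheta^2$, so $\mathrm{Ric}\ge-Cm$. Each $\calM_v$ has diameter at most $C$, since a minimizing arc of $S^n$ meets boundedly many removed balls and can go around each of them.

\paragraph{The Target.} Off the cylinders, let $V=-\log w_v+\text{const}$ on $\calM_v$. On each cylinder, interpolate monotonically between the two values by a fixed smooth profile of the axial coordinate. These values differ by at most $m$, so $\nabla^2V\ge-Cm$.

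A neck or a removed ball has volume at most $C\sqrt n\,4^{-n}\mathrm{vol}(S^n)$. The necks therefore change the mass of a piece by a fraction at most $7^m\cdot2^m\cdot C\sqrt n\,4^{-n}$, which is small. Hence
\begin{equation}\label{eq:mass}
w_v/2\le\pi(\calM_v)\le2w_v.
\end{equation}

\paragraph{Concentration Radius.} Let $f$ be $1$-Lipschitz on $\calM$, and let $\tilde f(v)$ be its value at some point of $\calM_v$. Then $\tilde f$ is $C$-Lipschitz for $\dist_\Sigma$, and it extends to a $C$-Lipschitz function on $\Sigma$. Both $f$ on $\calM_v$ and $\tilde f$ on the cell of $v$ are within $C$ of $\tilde f(v)$. By \eqref{eq:mass} and the concentration of $\Sigma$, we get $r(\pi)\le C$.

\paragraph{Vector Spread.} Let $F:\calM\to\R^m$ equal $v$ on $\calM_v$ off the cylinders, and let it run smoothly along the segment from $v$ to $v'$ on the cylinder of the edge $vv'$. There it depends on the axial coordinate only, so $\|\nabla F\|_{\HS}\le C$. Every point of $\R^m$ has mean squared distance at least $m$ from a uniform point of $\Sigma$. With \eqref{eq:mass}, this gives $\sqrt{\Var_\pi F}\ge(\sqrt m-1)/\sqrt2-3$. So $H(\pi)\ge cm$.\qed

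\section{Proof of Theorem~\ref{thm:euclid}(b)}\label{app:euclid}
Let $k$ be a large integer and $m:=k^3$. All $o(\cdot)$ terms refer to $k\to\infty$ and are uniform in the other variables.

\subsection{The Code}
Let $I$ be the set of pairs $(A,l)$, where $A\subset\{1,\dots,m\}$ has $1\le|A|\le k$ and $1\le l\le k^2$. The $k^2$ indices with a common $A$ form a \emph{class}. Put $D:=|I|$, so that $2^k\le D\le e^{Ck\log k}$. Define a linear surjection $y:\F_2^I\to\F_2^m$ by $y(e_{(A,l)}):=\mathbf 1_A$, and let $\calZ$ be its kernel. We write $\Ham$ for Hamming distance.

\begin{lemma}\label{lem:code}
For $\delta:=c/(k\log k)$, there is a subspace $\calC\subset\calZ$ with $|\calC|\le2^{D/(100k)}$ such that:
\begin{enumerate}
\item[(i)] every nonzero element of $\calC$ has weight at least $D/4$;
\item[(ii)] every $\xi\in\calC^\perp\setminus\calZ^\perp$ has distance at least $\delta D$ from every vector that is constant on each class.
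\end{enumerate}
\end{lemma}
\begin{proof}
Let $\calC$ be spanned by $s:=\lfloor D/(100k)\rfloor$ independent uniform elements of $\calZ$. Each nontrivial combination of them is uniform on $\calZ$, which has index $2^m$. By Hoeffding's inequality, (i) fails with probability at most $2^{s+m}e^{-D/8}=o(1)$.

Choose $c$ so that the binary entropy of $\delta$ is at most $1/(400k)$. Then at most $2^{D/k^2+D/(400k)}$ vectors are within $\delta D$ of a vector constant on classes. Each $\xi\notin\calZ^\perp$ lies in $\calC^\perp$ with probability $2^{-s}$. So (ii) also fails with probability $o(1)$.
\end{proof}

\begin{lemma}\label{lem:conc}
If $f:\F_2^I\to\R$ is $\calC$-invariant and $1$-Lipschitz for $\Ham$, then $\|f-\E f\|_\psi\le C\sqrt{k\log k}$ under the uniform law.
\end{lemma}
\begin{proof}
Let $\bar f(y):=\E[f\mid y]$. Adding $e_{(A,1)}$ maps the fibre over $y$ onto the fibre over $y+\mathbf 1_A$. Hence $|\bar f(y)-\bar f(y')|\le1+\Ham(y,y')/k$. So $\bar f$ is within $1$ of the $(1/k)$-Lipschitz function $y\mapsto\min_{y'}(\bar f(y')+\Ham(y,y')/k)$. The bounded differences inequality gives
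\[
\|\bar f-\E f\|_\psi\le C(1+\sqrt m/k)\le C\sqrt k.
\]

On each fibre, $f$ is a function on a translate of the group $\calZ/\calC$. Consider the random walk on this group that picks a uniform class, picks independent uniform indices $i,i'$ in it, and adds $e_i+e_{i'}$. Its nonconstant eigenfunctions are the characters given by $\xi\in\calC^\perp\setminus\calZ^\perp$, with eigenvalues $1-2\Pr(\xi_i\ne\xi_{i'})$. If $\xi$ has density $\alpha$ on a class, then $\xi_i\ne\xi_{i'}$ has conditional probability $2\alpha(1-\alpha)\ge\min(\alpha,1-\alpha)$. By (ii), the spectral gap is therefore at least $2\delta$. Since $f$ changes by at most $2$ per step, Proposition~\ref{prop:gm} gives $\|f-\bar f\|_\psi\le C\delta^{-1/2}$ on every fibre.
\end{proof}

\subsection{The Embedding}
Identify $\F_2^I$ with the cube $\Omega:=\{\pm k^{-1/2}\}^I$, and let $\calC$ act on $\R^I$ by sign changes. The kernel
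\[
\Gamma(u,v):=\sum_{\tau\in\calC}e^{-|u-\tau v|^2/2}=\frac1{|\calC|}\sum_{\tau,\tau'\in\calC}e^{-|\tau'u-\tau v|^2/2}
\]
is smooth and positive semidefinite. So $\Gamma(u,v)=\langle\phi(u),\phi(v)\rangle$ for a smooth $\calC$-invariant map $\phi$ into a Hilbert space. Let $E$ be the finite-dimensional span of $\phi(\Omega)$, and let $\pi_0\in\calP(E)$ be the image of the uniform law on $\Omega$.

Put $R^2:=D/k$, which grows exponentially in $k$. By Lemma~\ref{lem:code}, distinct points of a $\calC$-orbit in $\Omega$ are at least $R$ apart, and $|\calC|\le e^{R^2/100}$. This has two consequences.
\begin{description}
\item[E1] For $x,x'\in\Omega$, we have $\Gamma(x,x')=\max_\tau e^{-|x-\tau x'|^2/2}+o(1/k)$. Indeed, all terms but one are at most $e^{-R^2/8}$.
\item[E2] For $u,v$ in the unit ball about a point of $\Omega$, the function $\Gamma(u,v)-e^{-|u-v|^2/2}$ and its directional derivatives up to order four are $o(1/k)$. Indeed, $|u-\tau v|\ge R-2$ in each remaining term. In particular, $|\partial_e\phi(u)|^2=1+o(1)\le4$ and $|\partial_e^2\phi(u)|^2=3+o(1)\le4$ for all unit vectors $e$.
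\end{description}

\begin{lemma}\label{lem:r0}
We have $r(\pi_0)^2\le C\sqrt{\log k/k}$.
\end{lemma}
\begin{proof}
Since $|x-x'|^2=4\Ham(x,x')/k$, property E1 gives $|\phi(x)-\phi(x')|^2\le5\Ham(x,x')/k$. Let $\pi_0(A)\ge1/2$, and let $f$ be the Hamming distance to $\Omega\cap\phi^{-1}(A)$. It is $\calC$-invariant with median $0$, so $\|f\|_\psi\le C\sqrt{k\log k}$ by Lemma~\ref{lem:conc}. Now $\dist(\phi(x),A)\le\sqrt{5f(x)/k}$ and $\|\sqrt f\|_\psi^2\le C\|f\|_\psi$. The claim follows from \eqref{eq:sets}.
\end{proof}

\subsection{The Decoder}
\begin{lemma}\label{lem:H0}
We have $H(\pi_0)\ge c$.
\end{lemma}
\begin{proof}
Let $\epsilon:=1/100$. For $z\in E$, put $h_z(u):=\langle z,\phi(u)\rangle$.

\emph{Local decoding.} Suppose that $|z-\phi(x)|<\epsilon$ for some $x\in\Omega$. Then $h_z(u)=\Gamma(x,u)+\langle z-\phi(x),\phi(u)\rangle$. By E2, we have $|\nabla h_z(x)|\le3\epsilon$, and on the ball $|u-x|\le\frac12$,
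\[
\nabla^2h_z\preceq\big(-\tfrac34e^{-1/8}+2\epsilon+o(1)\big)\mathrm{Id}\preceq-\tfrac12\mathrm{Id}.
\]
So $h_z$ has a unique critical point $u_x(z)$ in this ball, and $|u_x(z)-x|\le2|\nabla h_z(x)|\le6\epsilon$. By the implicit function theorem, $u_x$ is smooth and its derivative has operator norm at most $4$.

\emph{Consistency.} Suppose that also $|z-\phi(x')|<\epsilon$. Then $\Gamma(x,x')\ge1-2\epsilon^2$, so by E1 there is $\tau\in\calC$ with $|x-\tau x'|\le3\epsilon$. Since $h_z$ is $\calC$-invariant, $\tau u_{x'}(z)$ is a critical point of $h_z$. It lies within $9\epsilon$ of $x$, and hence equals $u_x(z)$.

\emph{The parities.} Let $\theta:\R\to[-1,1]$ be smooth and odd, with $|\theta'|\le4$ and $\theta=1$ on $[\frac12,\infty[$. Define $\Theta:\R^I\to\R^m$ by
\[
\Theta_j(u):=m^{-1/2}\prod_{(A,l)\in I:\ j\in A}\theta\big(\sqrt k\,u_{(A,l)}\big).
\]
We have $|\Theta|\le1$. Each element of $\calC\subset\calZ$ changes the sign of an even number of factors, so $\Theta$ is $\calC$-invariant.

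If $|u-x|\le\frac12$ with $x\in\Omega$, then at most $k$ coordinates satisfy $\sqrt k|u_i|<\frac12$, and only these contribute to $\nabla\Theta(u)$. Each of them occurs in at most $k$ of the products. Therefore
\[
\|\nabla\Theta(u)\|_{\HS}^2\le k\cdot k\cdot16k/m=16.
\]

\emph{The test map.} By consistency, $F_0(z):=\Theta(u_x(z))$ is well defined and smooth on the open $\epsilon$-neighbourhood of $\phi(\Omega)$, and $\|\nabla F_0\|_{\HS}\le16$ there. Set
\[
F(z):=\big(1-2\dist(z,\phi(\Omega))/\epsilon\big)_+F_0(z),
\]
extended by zero. This map is bounded and Lipschitz on $E$, with $\|\nabla F\|_{\HS}\le216$ almost everywhere.

By E2, $|u_x(\phi(x))-x|=o(1/k)$. Hence $F(\phi(x))=\Theta(x)=m^{-1/2}\big((-1)^{y_j(x)}\big)_{j\le m}$. Since $y(x)$ is uniform, $\Var_{\pi_0}F=1$. Mollifying $F$ preserves the gradient bound, so $H(\pi_0)\ge216^{-2}$.
\end{proof}

\subsection{Conclusion of the Proof}
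The set $\phi(\Omega)$ has at most $2^D$ points. By the Johnson--Lindenstrauss lemma, for every $d\ge CD$ there is a map $J:\phi(\Omega)\to\R^d$ with $|z-z'|\le|Jz-Jz'|\le2|z-z'|$. Let $\pi_1$ be the image of $\pi_0$ under $J$. Then $r(\pi_1)\le2r(\pi_0)$.

By Kirszbraun's theorem, $J^{-1}$ extends to a $1$-Lipschitz map $\R^d\to E$. Composing a test map with a mollification of this extension does not increase the bound on $\|\nabla F\|_{\HS}$. So $H(\pi_1)\ge H(\pi_0)$.

By Lemma~\ref{lem:stab}, convolving $\pi_1$ with a narrow enough Gaussian gives a smooth positive density $\pi$ that satisfies the bounds of Lemmas~\ref{lem:r0} and~\ref{lem:H0}, with other constants. Theorem~\ref{thm:formula} gives $T(\pi)\ge c\sqrt{k/\log k}\;r(\pi)^2$. Finally, since $D\le e^{Ck\log k}$, we may take $k=\lfloor c\log d/\log\log d\rfloor$.\qed

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

\paragraph{The Auxiliary Density.} By Theorem~\ref{thm:formula}, there is $\eta$ with $\pi\le2\eta$ and $\CP(\eta)\le CT(\pi)$. Let $\sigma^2:=1/(Ld)$, let $P$ be the Gaussian kernel of variance $\sigma^2$, and put $\eta^\star:=\eta P$. For a standard Gaussian vector $Z$, Jensen's inequality and $\nabla^2V\preceq LI$ give
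\[
2\eta^\star(x)\ge\E e^{-V(x+\sigma Z)}\ge e^{-V(x)-L\sigma^2d/2}.
\]
So $G\le2\sqrt e\le4$. This also gives the stated bound on $\chi_0$.

\paragraph{The Auxiliary Chain.} We use a mixture decomposition, as in \cite{mr,glr}. With $p$ the proposal density, the Dirichlet form of $Q$ is
\[
\mathcal E(f)=\tfrac12\iint(f(x)-f(x'))^2\,p(x,x')\min(\eta^\star(x),\eta^\star(x'))\,\dd x\,\dd x'\ge\int\mathcal E_z(f)\,\eta(\dd z),
\]
where $\mathcal E_z$ is the same form for the target $\calN(z,\sigma^2I)$. By \cite[Theorem 1]{alpw}, random walk Metropolis for this Gaussian, with increments $\calN(0,\sigma^2I/d)$, has spectral gap at least $c/d$.

For bounded measurable $f$, put $v:=P(f^2)-(Pf)^2$. We have just shown that $\eta(v)\le Cd\,\mathcal E(f)$. Moreover $Pf\in\calS$ and $\nabla Pf(z)=\sigma^{-1}\E[Zf(z+\sigma Z)]$, so $|\nabla Pf|^2\le v/\sigma^2$. Hence
\[
\Var_{\eta^\star}f=\eta(v)+\Var_\eta(Pf)\le\big(1+\CP(\eta)/\sigma^2\big)\eta(v)\le C\big(d+Ld^2T(\pi)\big)\mathcal E(f).
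\]
The operator $Q$ is positive on $L^2(\eta^\star)$, because $p(x,x')$ and $\min(\eta^\star(x),\eta^\star(x'))$ are positive semidefinite kernels. So for $\eta_j:=\eta_0Q^j$ and $\chi_j^2:=\chi^2(\eta_j\,|\,\eta^\star)$, we get
\[
\chi_j\le\chi_0e^{-\gamma j},\qquad\gamma:=c/(d+Ld^2T(\pi)).
\]

\paragraph{A Single Jump.} Let $\nu_j:=\E\,\Psi_G(N^{-1}\sum_i\delta_{Y^i_j})$. We claim that
\begin{equation}\label{eq:jump}
\|\nu_j-\pi\|_{tv}\le96/N+8\chi_j.
\end{equation}
This is trivial if $\chi_j>1/4$, so assume $\chi_j\le1/4$. Since $\eta^\star(G^2)\le4$, Cauchy--Schwarz gives $|\eta_j(Gf)-\pi f|\le2\chi_j$ whenever $|f|\le1$. Therefore $\eta_j(G)\ge1/2$ and $\|\Psi_G(\eta_j)-\pi\|_{tv}\le4\chi_j$. The $Y^i_j$ are independent with law $\eta_j$, so the bias bound for self-normalized importance sampling \cite[Theorem 2.1]{apss} gives
\[
\|\nu_j-\Psi_G(\eta_j)\|_{tv}\le\frac{12}N\,\frac{\eta_j(G^2)}{\eta_j(G)^2}\le\frac{96}N.
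\]
This proves \eqref{eq:jump}.

\paragraph{The Primary Chain.} The jump times of $X^1$ are independent of the auxiliary chains. Given that its last jump up to time $n$ occurs at time $j$, the law of $X^1_n$ is $\nu_jK^{n-j}$, and $\|\nu_jK^{n-j}-\pi\|_{tv}\le\|\nu_j-\pi\|_{tv}$. The probability of no jump in $]n/2,n]$ is at most $(1-\varepsilon)^{n/2}$. Averaging \eqref{eq:jump} over $j>n/2$ completes the proof.\qed

\section{Proof of Corollary~\ref{cor:ex}}\label{app:ex}
\paragraph{(a)} We have $r(\nu)^2+H(\nu)\le C\,\CP(\nu)$ by Theorem~\ref{thm:formula}. Apply Lemma~\ref{lem:stab}, and then Theorem~\ref{thm:formula} again.

For the explicit measure \eqref{eq:bridge}, every point $Z$ of the segment from $Y$ to $X$ satisfies
\[
(f(Z)-\nu f)^2\le2w^2\int_0^1|\nabla f|^2\big(Y+t(X-Y)\big)\dd t+2(f(Y)-\nu f)^2.
\]
Taking expectations gives $\CP(\eta)\le8(w^2+\CP(\nu))$.

\paragraph{(b)} Let $B:=\sup\mathcal L/\nu(\mathcal L)$, so that $\pi\le B\nu$. Let $F$ be a test function for $r$ or for $H$. The function $Z:=|F-\nu F|$ is $1$-Lipschitz, and $\nu(Z)\le\sigma$ by the Gaussian Poincar\'e inequality. Gaussian concentration gives $\|Z^2\|_{\psi,\nu}\le C\sigma^2$. Hence $\|Z^2\|_{\psi,\pi}\le C\sigma^2\log(2B)$, which bounds both $r(\pi)^2$ and $H(\pi)$ up to a constant.

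\paragraph{(c)} Obtain $Y$ from $X\sim\pi$ by replacing each coordinate, independently with probability $p:=d^{-1/2}$, by a uniform point of $[-1,1]$. Each marginal $\nu_i$ of $Y$ dominates $\frac p2\dd x$ on $[-1,1]$, so
\[
\Var_{\nu_i}f\le\tfrac14\Big(\int_{-1}^1|f'|\Big)^2\le p^{-1}\nu_i(f'^2).
\]
By tensorization, the law $\nu$ of $Y$ has $\CP(\nu)\le\sqrt d$. Also $|X-Y|^2$ is at most $4$ times a binomial variable of mean $\sqrt d$, so $\||X-Y|\|_\psi^2\le C\sqrt d$. Part (a) gives the upper bound.

For the lower bound, let $f$ be the distance to $\{x\in\{-1,1\}^d:\sum_ix_i\le0\}$. It vanishes on at least half of the cube. It is at least $d^{1/4}$ when $\sum_ix_i\ge\sqrt d$, which has probability at least $c$. So $r(\pi)^2\ge c\Var_\pi f\ge c\sqrt d$, and Theorem~\ref{thm:formula} applies.\qed

\renewcommand{\refname}{Additional Reference}
\end{document}
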